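# Which Rounding Rule, and How Many Bits? Optimal Scaling Exponents for Regression from Rounded Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

For SGD with stochastic rounding, a fixed precision is known to worsen the exponent of the scaling law. This leaves open whether the cause is the number of bits, the rounding rule, or the optimizer. We answer this for Gaussian random-feature regression with spectral exponent $a$ and target exponent $b$, where $1<b<a$. Each training feature is reduced to $p\ge2$ bits by thresholds chosen independently of the data. The learner is arbitrary but is not given the feature map. We determine, up to logarithmic factors, the smallest risk over all such rounding rules and all learners, at every width, sample size and precision. At fixed precision, the optimal risk after reading $f$ rounded numbers decays with exponent $(b-1)/\max\{a+1,\,b+(a+1)/2\}$. Thus, when $b\le(a+1)/2$, two bits recover the exponent of SGD in exact arithmetic. A polynomial-time learner attains the optimum by replaying the random numbers of stochastic rounding. If those numbers are discarded, independent stochastic rounding on a fixed finite grid limits every learner to the smaller exponent $(b-1)/(2a)$. The budget $f$ does not count the learner's own arithmetic.

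## 1 Introduction

Training in 8-bit and 4-bit formats raises the question of whether a precision that suffices for one model still suffices for a larger one. Empirical scaling laws therefore treat precision as a resource, alongside width and data (Kumar et al., 2025). A standard safeguard is stochastic rounding (SR), which exchanges the bias of rounding for variance (Gupta et al., 2015).

Theory has examined the question in random-feature regression, with covariance eigenvalues $j^{-a}$ and target energies $j^{-b}$ (Lin et al., 2024; Paquette et al., 2024). Zhang et al. (2026) bound the risk of quantized SGD in this setting. Our starting point is Wang & Mahoney (2026), who analyze SGD on stochastically rounded features for $1<b<a$. Their budget $f$ is proportional to width times sample size. The risk of averaged SGD decays like $f^{-(b-1)/(a+1)}$ in exact arithmetic, but like $f^{-(b-1)/(2a)}$ when both passes use a fixed precision. Keeping the first rate takes of order $\log f$ bits.

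These results fix the rounding rule and the optimizer. Both can be changed, which leads to our question:

*What is the best scaling law that $p$ bits per feature allow, and which rounding rule attains it?*

We answer it for data-independent thresholds and learners that do not know the feature map. All bounds hold up to logarithmic factors.

- **The optimal law** (§3). We find the best risk over all rules and learners, for every width, sample size and $p\ge2$.
- **A lower bound for entrywise channels** (§3). A single modulus of the channel limits the number of learnable modes. The channel need not be unbiased or smooth.
- **How many bits** (§4.1). If $b\le(a+1)/2$, two bits match the rate of exact-arithmetic SGD. Otherwise every rule needs of order $\log f$ bits, and we find the leading constant.
- **Which rule** (§4.2). SR with replayed random numbers is optimal. On a fixed finite grid, discarding them costs a power of $f$.

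Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Model, rounding rules, and learners

**Data, target, and features.** Fix $1<b<a$ and $\sigma>0$. Let $M$ be the width, $N$ the sample size, and $d\ge2M$. Put $\Lambda=\operatorname{diag}(j^{-a})_{j\le d}$. The matrices $X\in\mathbb R^{N\times d}$ and $S\in\mathbb R^{M\times d}$ have standard Gaussian entries and rows $x_i$ and $s_m$. The target has coordinates $\beta_j\sim N(0,j^{-b})$, and the label noise is $\epsilon\sim N(0,\sigma^2I_N)$. All these variables are independent. The features, the labels and the excess risk are
$$Z=X\Lambda^{1/2}S^\top,\qquad y=X\beta+\epsilon,\qquad \mathcal E(v)=\|\Lambda^{1/2}S^\top v-\beta\|^2 .$$
This is the model of Wang & Mahoney (2026), with exact power laws and features rescaled to order one. As there, the trained predictor is evaluated on exact features.

**Rounding rules.** A *$p$-bit rule* assigns to each entry $(i,m)$ at most $2^p-1$ thresholds, and stores the number of them that lie below $Z_{im}$. The thresholds may vary between entries and may have any joint law that is independent of $(X,S,\beta,\epsilon)$.

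This covers every fixed-point, floating-point or logarithmic format with $2^p$ values, under nearest or directed rounding. It also covers SR, which places one threshold in each cell once its random number is fixed. The random numbers may be correlated between entries.

**Learners.** A *learner* is any measurable, possibly randomized, map from the stored values, the thresholds and $y$ to weights $\hat v\in\mathbb R^M$. It may know $(a,b,\sigma)$ but is not given $S$. Let
$$\mathcal E_*(M,N,p)=\inf_{p\text{-bit rules}}\ \inf_{\text{learners}}\ \mathbb E\,\mathcal E(\hat v).$$

Write $n_-=\min(M,N)$ and $n_+=\max(M,N)$. Unless stated otherwise, $L=\log(2^pMN)$. We write $u\approx u'$ if $L^{-C}\le u/u'\le L^C$ for a constant $C=C(a,b,\sigma)$. The modes beyond $k$ contribute a term of size $h_k=k^{(1-a)/2}$ to each feature.

## 3 From single entries to the optimal scaling law

**Theorem 1 (optimal scaling law with precision).** *In the model of §2, let $p\ge2$ and*
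$$\nu_p=2^{-\frac{2a}{a+1}p}\;n_-^{-\frac{a-1}{a+1}} .$$
*Then, for all $M$, $N$ and $d\ge2M$,*
$$\mathcal E_*(M,N,p)\approx \underbrace{M^{1-b}}_{\text{width}}+\underbrace{N^{-\frac{b-1}{b}}}_{\text{data}}+\underbrace{\Big(\frac{\nu_p}{MN}\Big)^{\frac{b-1}{a+b}}}_{\text{label}}+\underbrace{\Big(\frac{\nu_p^2}{MN}\Big)^{\frac{b-1}{2a}}}_{\text{covariance}} .\tag{1}$$

Equivalently, $\mathcal E_*\approx k_*^{1-b}$, where the number of learnable modes is
$$k_*=\min\{M,\ N^{1/b},\ k_{\rm lab}(\nu_p),\ k_{\rm cov}(\nu_p)\},\qquad k_{\rm lab}(\nu)=\Big(\frac{MN}{\nu}\Big)^{\frac1{a+b}},\quad k_{\rm cov}(\nu)=\Big(\frac{MN}{\nu^2}\Big)^{\frac1{2a}} .$$
The label term is the cost of correlating a weak mode with the labels through noise of variance $\nu_p$. The covariance term is the cost of telling weak modes apart.

The effective variance $\nu_p$ decreases with the size of the problem even when $p$ is fixed. Here is the intuition. Once $k$ modes are known, each entry is known to within $h_k$. A fraction $2^ph_k$ of the entries then have a threshold close enough to be informative. Each row and column needs $k$ such entries, which is possible up to
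$$\kappa=(2^pn_-)^{2/(a+1)},\qquad\text{and}\qquad \nu_p=2^{-p}h_\kappa=n_-\kappa^{-a}.\tag{2}$$
Appendix D derives Theorem 1 from the next two results.

**The lower bound.** Suppose each $Z_{im}$ passes independently through a channel with output law $\mathsf Q_{im}(z)$. With $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, define the *modulus*
$$\eta(h)=\sup_{i,m,x}\int_x^{x+1}\varphi_{im}(z)\,dz,\qquad \varphi_{im}(z)=\sup_{|\delta|,|\delta'|\le h}d_H^2\big(\mathsf Q_{im}(z+\delta),\mathsf Q_{im}(z+\delta')\big).$$

**Theorem 2 (entrywise channels).** *There are constants $C_0,C$, depending only on $(a,b,\sigma)$, with the following property. Let $L\ge\log(4MN)$, let $k_0\ge L^{C_0}$ be an integer, and let $\eta_0>0$ satisfy*
$$\eta(L^2h_{k_0})\le\eta_0\le\frac{k_0}{L^{C_0}n_-}.$$
*Put $\nu=h_{k_0}^2/\eta_0$. Every learner that sees only $y$ and the channel outputs satisfies*
$$\mathbb E\,\mathcal E(\hat v)\ge L^{-C}\max\big\{k_0,\ \min(k_{\rm lab}(\nu),k_{\rm cov}(\nu))\big\}^{1-b}.$$

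We prove Theorem 2 in Appendix B. It is not enough to show that weak modes are hard to estimate, because a learner can amplify a faint correlation by using large weights. We show that on these modes its mean fit lies in a Krylov space of polylogarithmic dimension, up to a superpolynomially small error. Such a space cannot approximate the target.

**The optimal rule.** Let $r=\lfloor(2^p-1)/3\rfloor$ and $\Delta=2L^2/r$. For each entry draw independent uniform $U_0,U_1,U_2\in[0,1]$, and set
$$Q_c(z)=-L^2+\Delta\cdot\#\{0\le j<r:\ -L^2+(j+U_c)\Delta<z\},\qquad c=0,1,2.\tag{3}$$
Each $Q_c$ is SR on a uniform grid. The $3r$ thresholds form a single $p$-bit rule, whose stored value determines all three roundings.

**Theorem 3 (replayed SR attains the law).** *For $p\ge2$ and the rule (3), there is a learner with $\mathbb E\,\mathcal E(\hat v)\le L^Ck_*^{1-b}$. It uses at most $N$ linear programs, $O(L)$ singular value decompositions and one linear system, all of size polynomial in $M$ and $N$.*

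We prove Theorem 3 in Appendix C. A learner with a guess $u$ for $z$ can round $u$ with the same random number and form
$$u+Q_c(z)-Q_c(u).\tag{4}$$
This is unbiased for $z$ and has variance at most $\Delta|z-u|$. The guesses come from the other entries of the same sample, through an estimate of the leading feature subspace. Lower variance improves that estimate, which in turn improves the guesses. Repeating this reaches (2).

## 4 How many bits, and which rule

We now optimize the width and the sample size under a budget $MN\le f$. At fixed precision this is, up to a constant, the cost of one-pass SGD. For a general learner it counts the rounded numbers read.

### 4.1 How many bits: precision against the budget

**Corollary 4 (budget-optimal law).** *For $p\ge2$, with $L=\log(2^pf)$,*
$$\inf_{MN\le f}\mathcal E_*(M,N,p)\approx f^{-\frac{b-1}{b+1}}+(2^pf)^{-\frac{2(b-1)}{a+2b+1}}+(4^pf)^{-\frac{b-1}{a+1}} .$$

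Consider the rate $f^{-(b-1)/(a+1)}$ of exact-arithmetic SGD, up to logarithmic factors. If $b\le(a+1)/2$, then $p=2$ attains it. If $b>(a+1)/2$, the necessary and sufficient precision is
$$p=\frac{2b-a-1}{2(a+1)}\log_2f+O(\log\log f).$$
The best rate from unrounded features is $f^{-(b-1)/(b+1)}$. Reaching it takes $\frac{a-1}{2(b+1)}\log_2f+O(\log\log f)$ bits.

### 4.2 Which rule: the value of the random numbers

**Corollary 5 (SR without replay).** *Round each feature a fixed number of times by SR on a fixed finite grid, saturating outside its range. Suppose the random numbers are independent and hidden from the learner. If $MN\le f$, every learner has risk at least $f^{-(b-1)/(2a)}/\log^C(4f)$. Here $C$ also depends on the grid and the number of roundings.*

Since $\max\{a+1,\,b+(a+1)/2\}<2a$, replay improves the exponent for all $1<b<a$.

| Features | Learner | Exponent of $1/f$ | At $(a,b)=(2,\frac32)$ |
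|---|---|---|---|
| exact | averaged SGD (prior work) | $\frac{b-1}{a+1}$ | $1/6$ |
| SR, fixed precision | averaged SGD (prior work) | $\frac{b-1}{2a}$ | $1/8$ |
| SR, fixed finite grid, no replay | any | at most $\frac{b-1}{2a}$ | at most $1/8$ |
| best rule, fixed $p\ge2$ | best | $\frac{b-1}{\max\{a+1,\,b+(a+1)/2\}}$ | $1/6$ |
| exact | best | $\frac{b-1}{b+1}$ | $1/5$ |

## 5 Conclusion and limitations

Theorem 1 identifies how much of the loss at low precision is forced by the bits. At fixed precision, the rest can be removed by retaining the random numbers of SR, which are independent of the data.

The model is linear and Gaussian, and the logarithmic factors are not optimized. Our learner uses exact arithmetic, and more of it than SGD, so the result does not give a faster training method. The lower bound assumes that $S$ is unknown. Theorem 1 does not cover wrap-around quantizers or data-dependent thresholds, such as block scaling and error feedback. Round-to-nearest on one common grid obeys the lower bound, but we do not know whether it attains it.

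## A Related work and notation

**Learning from rounded or noisy covariates.** The lower bounds of Zhang et al. (2026) and Wang & Mahoney (2026) concern SGD. Dirksen et al. (2022), Chen et al. (2023) and Hill & Slawski (2026) study estimation from dithered samples. The preprint arXiv:2612.42617 shows that unknown eigendirections carry a statistical cost in prediction from covariates with measurement error. Here the observation channel is itself optimized, and prediction uses exact features.

**Sources of the techniques.** Identity (4) is the correlated-sampling estimator of Mayekar et al. (2021), where the side information is given in advance. Fitting a vector to its observed cells is consistent reconstruction (Goyal et al., 1998; Rangan & Goyal, 2001). Using two independent copies in the normal equations is double sampling (Zhang et al., 2017).

Lemma B.3 is the erasure comparison of Polyanskiy & Wu (2018); see also Abbe & Boix-Adserà (2020), and Ordentlich & Polyanskiy (2022) for the Hellinger bound. Higher-order score bounds go back to Bhattacharyya (1946), and polynomial bounds for Krylov spaces are classical (Nemirovsky, 1992). The scale $k_{\rm cov}(\nu)$ is the spectral threshold of Baik et al. (2005) for noise variance $\nu$.

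**Conventions.** Constants $c,C$ depend only on $(a,b,\sigma)$, and $\asymp$ hides such constants. Matrix norms are operator norms unless marked $F$. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. Multiplying by $e^{CL}$ preserves this, so we take polynomial union bounds without comment.

We assume $L$ exceeds a large constant. Otherwise $M$ and $N$ are bounded, and the claims follow from Lemma B.2 and the learner $\hat v=0$.

**Standard bounds.** We use scalar Chernoff and Bernstein bounds, and two matrix facts.

(G) For a standard Gaussian $G\in\mathbb R^{n\times m}$ and a fixed $\Gamma$, each of the following holds with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2018):
$$\|G\Gamma\|\le(\sqrt n+t)\|\Gamma\|+\|\Gamma\|_F,\quad \|G\Gamma\|_F\le\sqrt n\|\Gamma\|_F+t\|\Gamma\|,\quad s_{\min}(G)\ge\sqrt n-\sqrt m-t .$$

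(B) Let $Y_i$ be independent centered matrices with dimensions at most $e^{CL}$. Suppose $\|Y_i\|\le R$ and $\max(\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|)\le V$. Then $\|\sum Y_i\|^2\le CL^4(V+R^2)$ outside a negligible event (Tropp, 2012).

**Identities.** For $t>0$,
$$k_{\rm cov}(n_-t^{-a})=t\,(n_+/n_-)^{1/(2a)}\ge t,\qquad k_{\rm lab}(n_-t^{-a})=(n_+t^a)^{1/(a+b)} .\tag{5}$$
The second quantity lies between $t$ and $n_+^{1/b}$. Taking $t=\kappa$ in the first gives
$$k_*^{a+1}\le4^pMN.\tag{6}$$

## B Proof of Theorem 2

Call the coordinates $j\le k_0$ the *head* and the others the *tail*.

### B.1 Width and sample size

Fix $k\ge\max(k_0,1)$ with $2k\le d$. Let $J=(k,2k]$ and $\chi_j=\operatorname{sign}\beta_j$. Put $\hat\beta=\Lambda^{1/2}S^\top\hat v$.

Let $P_1,\dots,P_N$ be orthogonal projections on the tail space. Assume that they, $S$ and the heads of the $x_i$ are jointly independent of $\beta$, $\epsilon$ and the tails of the $x_i$. Let $\mathcal O$ consist of that first group of variables, together with $y$, all $P_ix_i$, all $|\beta_j|$, and $\beta_j$ for $j\notin J$.

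**Lemma B.1.** *Suppose $\sum_i\sum_{j\in J}j^{-b}\,\mathbb E(P_i)_{jj}\le c_1k$ for a small constant $c_1$. Suppose also that $\mathbb E[\chi_j\operatorname{sign}\hat\beta_j]\le\|\mathbb E[\chi_j\mid\mathcal O]\|_2+1/50$ for $j\in J$. Then $\mathbb E\,\mathcal E(\hat v)\ge ck^{1-b}$.*

*Proof.* Subtract the known head contribution from $y$, and restrict $\beta$ to the tail. Write $\beta=\beta_0+\beta_J$, where $\beta_J$ is the part on $J$. Given $\beta$ and $P_ix_i$, the label is Gaussian with mean $\langle\beta,P_ix_i\rangle$ and variance $\sigma^2+\|\beta\|^2-\|P_i\beta\|^2$.

Compare this with the Gaussian of mean $\langle\beta_0,P_ix_i\rangle$ and variance $\sigma^2+\|\beta\|^2-\|P_i\beta_0\|^2$, which does not depend on $\chi_J$. Both variances are at least $\sigma^2$, and they differ by at most $2\|\beta\|\|P_i\beta_J\|$. The mean Kullback–Leibler divergence is therefore at most $C(1+\|\beta\|^2)\|P_i\beta_J\|^2$. Summing over $i$ and averaging gives $I(\chi_J;\mathcal O)\le Cc_1k\le k/50$.

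The signs are independent, so Pinsker's inequality gives $\sum_{j\in J}\|\mathbb E[\chi_j\mid\mathcal O]\|_2^2\le k/25$. By Cauchy–Schwarz, the expected number of wrong signs is at least $0.39k$. The expected number of $j\in J$ with $|\beta_j|<j^{-b/2}/4$ is at most $0.2k$. Every other wrong sign costs at least $(2k)^{-b}/16$. ∎

**Lemma B.2.** *Even with exact features, $\mathbb E\,\mathcal E(\hat v)\ge c\,(M^{1-b}+N^{-(b-1)/b})$.*

*Proof.* Let $\Pi$ project onto the range of $\Lambda^{1/2}S^\top$. Its diagonal entries lie in $[0,1]$ and sum to at most $M$. So the risk is at least $\mathbb E\sum_jj^{-b}(1-\Pi_{jj})\ge\sum_{M<j\le2M}j^{-b}$.

Now take $k=\lceil CN^{1/b}\rceil$. If $k>M$, the first bound suffices. Otherwise apply Lemma B.1 with an empty head and $P_i=I$. ∎

For the rest of this appendix assume the hypotheses of Theorem 2, and put
$$k=\big\lceil\max\{k_0,\min(k_{\rm lab}(\nu),k_{\rm cov}(\nu))\}\big\rceil,\qquad h=h_{k_0}.$$
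By Lemma B.2 we may assume $k\le M/L^C$ for any fixed $C$.

### B.2 Reduction to a sparse graph

View rows and columns as the two sides of a bipartite graph, and entries as edges. Let $\omega_u$ be the tail of the Gaussian vector at vertex $u$. For $e=uv$, write
$$Z_e=Z_e^{\rm head}+\delta_e,\qquad \delta_e=\langle\omega_u,\Lambda^{1/2}\omega_v\rangle .$$
By Bernstein's inequality, all $|\delta_e|\le L^2h$ outside a negligible event. We clip $\delta_e$ to this range before it enters the channel. This changes the observations only with negligible probability.

In the *erasure model*, the heads are known. Given them, each edge is *open* independently with probability $\pi_e=\min\{1,2\varphi_e(Z_e^{\rm head})\}$, where $\varphi_e$ is taken at radius $L^2h$. The channel outputs are replaced by the set of open edges and the values $\delta_e$ on them.

**Lemma B.3.** *Let $T\in L^2$ be a function of $(X,S,\beta)$. Let the side information be a function of $(X,S,\beta,\epsilon)$ that includes the heads. Passing from the clipped channels to the erasure model does not decrease $\|\mathbb E[T\mid\text{observations}]\|_2$.*

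*Proof.* Condition on the heads, and let $O$ be the output at $e$. Give $\delta_e$ any law. Let $g(O)$ be centered, and write $\bar g(\delta)=\mathbb E[g\mid\delta_e=\delta]$. By Cauchy–Schwarz,
$$(\bar g(\delta)-\bar g(\delta'))^2\le2\varphi_e\,\big(\mathbb E[g^2\mid\delta]+\mathbb E[g^2\mid\delta']\big).$$
Averaging over independent $\delta,\delta'$ gives $\operatorname{Var}\bar g\le\pi_e\operatorname{Var}g$. Taking adjoints, $\operatorname{Var}\mathbb E[F(\delta_e)\mid O]\le\pi_e\operatorname{Var}F$ for every $F$.

Let $\mathcal F$ be all the other observations. Apply this inequality conditionally on $\mathcal F$, with $F=\mathbb E[T\mid\mathcal F,\delta_e]$. Observing $O$ then raises the squared norm of the conditional mean by at most $\pi_e\mathbb E\operatorname{Var}(F\mid\mathcal F)$. The erasure observation raises it by exactly that amount. Replace the channels one at a time. ∎

Call the $n_-$ vertices of the smaller side *hubs* and the others *spokes*. If $M=N$, the columns are the hubs. Fix one column as the *root*. A *leaf* is a spoke other than the root with at most one open edge. The *core* is the graph of open edges with the leaves removed. Put
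$$\eta_1=L^a\eta_0,\qquad D^2=CL^4(1+MN\eta_1^2),\qquad \varsigma^2=k_0(2k_0)^{-a}/8\asymp h^2 .$$
Note that $D\le e^{CL}$.

**Lemma B.4.** *Each edge is open with probability at most $\eta_1$ plus a negligible term. Outside a negligible event, spokes have degree at most $D_s$ and hubs have core degree at most $D_h$, where $1\le D_s\le k_0/L$, $D_h\ge1$ and $D_sD_h\le D^2$.*

*Proof.* Apply (G) to the first $\lceil L^2\rceil$ coordinates. Outside a negligible event, the heads of any one or two vertices on the same side have $\Lambda$-weighted Gram matrix at least $cL^{2-2a}I$.

A Gaussian $G$ with any mean and variance at least $cL^{2-2a}$ satisfies $2\mathbb E\varphi_e(G)\le\eta_1$. To see this, bound its density by its maximum on each unit interval and sum.

Given the head of a spoke, its edges are thus independent with probabilities at most $\eta_1$. Chernoff's bound gives $D_s=C(n_-\eta_1+L^2)$, which is at most $k_0/L$ for large $C_0$.

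Given the heads of all hubs, the spokes are independent. Two specified edges at a spoke are both open with probability at most $\eta_1^2$, because the variance bound also holds conditionally on the first entry. So we may take $D_h=C(n_+\min\{\eta_1,n_-\eta_1^2\}+L^2)$. Multiply the two bounds and use $n_-\eta_1\le1+MN\eta_1^2$. ∎

### B.3 The label term

Suppose $M\le N$ and $k\ge k_{\rm lab}(\nu)$. The rows are then spokes. Let $P_i$ project onto the span of the vectors $\Lambda^{1/2}\omega_m$ over the open edges $im$. Given $S$, observing those edges is equivalent to observing $P_ix_i$.

The graph is independent of the tails. By Lemma B.4 and (G) on the coordinates $(k_0,2k_0]$, the spanning vectors have Gram matrix at least $2\varsigma^2I$ outside a negligible event. Up to a negligible term, it follows that $\mathbb E(P_i)_{jj}\le CM\eta_1j^{-a}/h^2$.

At level $k'=\lceil L^Ck\rceil$, the sum in Lemma B.1 is therefore at most
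$$CL^a\,(k')^{1-a-b}MN/\nu+1\le c_1k'.$$
Lemma B.3 with $T=\chi_j$ supplies the second hypothesis of Lemma B.1. Hence the risk is at least $L^{-C}k^{1-b}$.

### B.4 No information outside a Krylov space

Put $\ell=\lceil L^2\rceil$ and $\lambda_c=h^2/(L(D+k_0))$.

**Lemma B.5.** *Let $K^{-a}\le\lambda_c/\ell^4$, and condition on $\beta$. Let $w$ be a unit vector supported on $j>K$ and orthogonal to $\Lambda^{i/2}\beta$ for $0\le i<2\ell$. Let $T=\langle w,\omega_{\rm root}\rangle$. In the erasure model with $y$ observed, $\|\mathbb E[T\mid\text{observations}]\|_2$ is negligible, uniformly in $\beta$.*

*Proof.* Condition on the heads and on a graph satisfying Lemma B.4. The $\omega_u$ remain independent standard Gaussians. We will reveal further variables, which can only increase the norm. Negligible events contribute negligibly, since $\mathbb ET^4=3$.

*Step 1: removing the leaves.* Let $\mathcal I$ consist of:

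- $\delta_e$ for the core edges;
- $\langle\omega_v,\Lambda\omega_v\rangle$ for the hubs;
- $\langle\beta,\omega_u\rangle$ and $\langle\Lambda^{1/2}\beta,\omega_u\rangle$ for all vertices that are not leaves.

Subtract the head contributions from the labels. Given the non-leaf vectors, the observations at different leaves are independent centered Gaussians, with covariances determined by $\mathcal I$. The other labels are functions of $\mathcal I$ and independent noise. So all observations can be simulated from $\mathcal I$, and it suffices to bound $\mathbb E[T\mid\mathcal I]$.

*Step 2: extracting independent noise.* Split the tail into the blocks $(k_0,2k_0]$, $(2k_0,3k_0]$ and $(3k_0,d]$, marked by superscripts $1,2,3$. The vector $w$ lies in block 3. In blocks 1 and 2, fix subspaces $\mathcal W_1,\mathcal W_2$ of codimension two that are orthogonal to $\beta$ and $\Lambda^{1/2}\beta$.

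At each hub write $\omega_v^{(2)}=q_v+\rho_vg_v$, where $q_v\perp\mathcal W_2$, $g_v$ is a unit vector in $\mathcal W_2$, and $\rho_v>0$. Reveal $\omega_v^{(1)}$, $q_v$ and $g_v$. At each core spoke, reveal $\omega_u^{(2)}$ and the component of $\omega_u^{(1)}$ orthogonal to $\mathcal W_1$.

The hidden part of $\omega_u^{(1)}$ affects $\mathcal I$ only by adding a Gaussian vector to the edges at $u$. Since $D_s\le k_0/L$, (G) shows that its covariance is at least $2\varsigma^2I$ outside a negligible event. Write this vector as $\xi+\varsigma\gamma+\varsigma\gamma'$, where the three terms are independent and $\gamma,\gamma'$ are standard Gaussian.

Reveal $\xi$. For each core edge $e=uv$, also reveal
$$\rho_vc_e+\varsigma\gamma'_e,\qquad\text{where } c_e=\langle\omega_u^{(2)},\Lambda^{1/2}g_v\rangle .$$
Finally put $\tau_v=\langle\omega_v^{(2)},\Lambda\omega_v^{(2)}\rangle$ and reveal $\tau_v'=\tau_v+\lambda_c\zeta_v$. Here the $\zeta_v$ are independent, with density proportional to $\phi(x)=(1-x^2)_+^{2\ell}$.

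Given everything revealed, $\mathcal I$ is equivalent to the two linear functionals of each $\omega_u^{(3)}$, together with
$$Y_{uv}=\langle\omega_u^{(3)},\Lambda^{1/2}\omega_v^{(3)}\rangle+\varsigma\gamma_{uv},\qquad Y_v=\langle\omega_v^{(3)},\Lambda\omega_v^{(3)}\rangle+\tau_v .\tag{7}$$
The variables $\omega_u^{(3)}$, $\gamma_e$ and $\tau_v$ are conditionally independent. The first two families remain standard Gaussian.

*Step 3: the noise $\tau_v$ is smooth.* Restrict the vectors $c$ and $\gamma'$ to the core edges at a hub $v$. Outside a negligible event,
$$\|q_v\|\le L,\qquad \tfrac12\sqrt{k_0}\le\rho_v\le2\sqrt{k_0},\qquad \|c\|\le C\varsigma D/\sqrt{k_0},\qquad |\langle c,\gamma'\rangle|\le L\|c\| .$$
Before $\tau_v'$ is revealed, the conditional log-density of the radius at a point $\rho$ is, up to a constant,
$$(k_0-3)\log\rho-\frac{\rho^2}2+(\rho-\rho_v)\frac{\langle c,\gamma'\rangle}{\varsigma}-(\rho-\rho_v)^2\frac{\|c\|^2}{2\varsigma^2},$$
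where $\rho_v$ is the realized value. This varies by $O(1)$ on the complex disc $|\rho-\rho_v|\le C\sqrt{k_0}/(L(D+k_0))$.

Completing the square gives $\tau_v=t_0+\bar\lambda(\rho_v+\rho_0)^2$. The numbers $t_0,\bar\lambda,\rho_0$ are revealed, with $\bar\lambda\asymp k_0^{-a}$ and $|\rho_0|\le CL$. On the disc $|t-\tau_v|\le3\lambda_c$, the inverse map $t\mapsto((t-t_0)/\bar\lambda)^{1/2}-\rho_0$ is analytic and takes values in the preceding disc. Its derivative varies by a bounded factor, and for real $t$ it gives the only positive root.

In the variable $x=(t-\tau'_v)/\lambda_c$, the conditional density $\mathsf p_v$ of $\tau_v$ is therefore proportional to $\phi\psi$. Here $\psi$ is analytic on $|x|\le2$, with $C^{-1}\le|\psi|\le C$.

For $i\le\ell$, Leibniz's rule gives $|\phi^{(i)}|\le(4\ell)^i\sqrt\phi$. Cauchy's estimate gives $|\psi^{(i)}|\le C\,i!$ on $[-1,1]$. Since $\int\phi\ge c/\sqrt\ell$, we obtain
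$$\int\big(\mathsf p_v^{(i)}\big)^2/\mathsf p_v\le(C\ell^3/\lambda_c^2)^i,\qquad 0\le i\le\ell .\tag{8}$$

*Step 4: expansion over walks.* Drop the superscript 3. Let $F$ be a bounded function of $Y$ and the linear functionals, and let $\Psi$ be its average over $(\gamma,\tau)$. As a function of the noiseless parts of (7), $\Psi$ has $\ell$ bounded continuous derivatives. Write $\partial_{uv}$ and $\partial_v$ for its partial derivatives.

Moving $\omega_u$ in the direction $w$ leaves the linear functionals unchanged. Gaussian integration by parts thus gives
$$\mathbb E[\langle w,\omega_u\rangle\Psi]=\sum_{u'\sim u}\mathbb E[\langle\Lambda^{1/2}w,\omega_{u'}\rangle\,\partial_{uu'}\Psi]+2\cdot\mathbf 1_{\{u\text{ is a hub}\}}\,\mathbb E[\langle\Lambda w,\omega_u\rangle\,\partial_u\Psi].$$
The orthogonality assumptions allow $\ell$ iterations. The terms are indexed by walks $\mathsf w$ from the root, whose steps are core edges or loops at hubs.

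Let $i(\mathsf w)$ count the edge steps, and let $\partial_{\mathsf w}$ be the product of the derivatives along the walk. Moving these derivatives onto the product density $\mathsf p$ of the noise gives $\mathbb E[TF]=\mathbb E[RF]$, where
$$R=(-1)^\ell\sum_{\mathsf w}2^{\ell-i(\mathsf w)}\big\langle\Lambda^{\ell-i(\mathsf w)/2}w,\ \omega_{{\rm end}(\mathsf w)}\big\rangle\,\frac{\partial_{\mathsf w}\mathsf p}{\mathsf p}.$$

Fix which $i$ of the $\ell$ steps are edges. A walk is then determined by its edge sequence. There are at most $(D_sD_h)^{\lceil i/2\rceil}\le D^{i+1}$ such walks.

Given $(\omega,\tau)$, their sum is a Gaussian chaos of order $i$ in $\gamma$. Its second moment is at most $i!\,\varsigma^{-2i}$ times the sum of the squared coefficients. This remains true when edges repeat, because symmetrizing a tensor does not increase its norm.

Now use (8), independence, and $D/\varsigma^2\le C/\lambda_c$. The second moment is at most
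$$4^{\ell}\,i!\,\varsigma^{-2i}D^{i+1}K^{-a(2\ell-i)}\Big(\frac{C\ell^3}{\lambda_c^2}\Big)^{\ell-i}\le D\,(C\ell^3)^\ell\Big(\frac{K^{-a}}{\lambda_c}\Big)^{2\ell-i}\le D\,(C/\ell)^\ell .$$
Summing over the $2^\ell$ patterns shows that $\|R\|_2$ is negligible. Since $F$ was arbitrary, $T$ and $R$ have the same conditional mean. ∎

### B.5 The covariance term

Suppose $k\ge k_{\rm cov}(\nu)$. Then $\sqrt{MN}\,\eta_0\le h^2k^a$. Also $k_0\le h^2k^a$, so $\lambda_c\ge L^{-C}k^{-a}$. Lemma B.5 therefore applies with $K=\lceil L^Ck\rceil$ for large $C$.

We may assume $\|\hat v\|\le CLM^a$. Indeed, outside a negligible event, $\|\beta\|\le L$ and, by (G), $S\Lambda S^\top\succeq cM^{1-a}I$. Any larger vector then has risk at least $\mathcal E(0)$ and can be replaced by zero.

Let $\beta'$ be the restriction of $\beta$ to $j>K$. Let $w'$ be its component orthogonal to $\Lambda^{i/2}\beta'$ for $1\le i\le2\ell$. Then $\langle w',\beta\rangle=\|w'\|^2$, so
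$$\mathcal E(\hat v)\ge2\langle w',\beta-\hat\beta\rangle-\|w'\|^2=\|w'\|^2-2\sum_m\hat v_m\langle\Lambda^{1/2}w',s_m\rangle .\tag{9}$$
Apply Lemmas B.3 and B.5 to the direction of $\Lambda^{1/2}w'$, with each column in turn as the root. The last sum in (9) then has negligible expectation.

It remains to bound $\|w'\|$ from below. Let $r=2\ell+1$ and $t_j=4r^2(K/j)^{a/2}$. We have
$$\|w'\|^2=\sum_{j>K}\beta_j^2P(t_j)^2$$
for a polynomial $P$ of degree less than $r$ with $P(0)=1$.

Choose any nodes $u_i\in[i^2,i^2+1/r]$ for $1\le i\le r$. Their Lagrange weights at zero satisfy
$$\prod_{m\ne i}\frac{u_m}{|u_m-u_i|}\le e^2\prod_{m\ne i}\frac{m^2}{|m^2-i^2|}=\frac{2e^2(r!)^2}{(r-i)!\,(r+i)!}\le15 .$$
Hence $|P|\ge1/(15r)$ throughout at least one of these intervals. Otherwise some choice of nodes would give $|P(0)|<1$.

Each interval contains $t_j$ for at least $cK/r^3\ge L^2$ indices $j$. All of them satisfy $K<j\le16r^4K\le d$. By chi-square concentration, outside a negligible event each interval carries target energy at least $L^{-C}k^{1-b}$. Thus $\mathbb E\|w'\|^2\ge L^{-C}k^{1-b}$, and (9) gives a bound of the same form for the risk.

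### B.6 Completion of the proof

The only remaining case is $N<M$ and $k_{\rm lab}\le k<k_{\rm cov}$. Here $k_{\rm lab}^{a+b}=k_{\rm cov}^a\sqrt{MN}\ge k_{\rm lab}^aN$. So $k\ge N^{1/b}$, and Lemma B.2 applies. ∎

## C Proof of Theorem 3

If $k_*\le L^{C}$, output zero. Otherwise $n_-\ge k_*$ exceeds any required fixed power of $L$. Split the samples into blocks of size $n=\lfloor N/(4L)\rfloor$. Note that $\min(M,n)\ge n_-/(5L)$ and $\Delta\le CL^22^{-p}$. Outside a negligible event, all $|Z_{im}|\le L^2$.

The learner deletes a few rows and columns. In §§C.1–C.2, the symbols $X,S,Z,y$ refer to what remains of one block.

### C.1 Design bounds

For $k\le\min(M,n)/L$, let the subscripts $\le$ and $>$ select the modes $j\le k$ and $j>k$. Put
$$\mu=Mnk^{-a},\qquad Z_>=X_>\Lambda_>^{1/2}S_>^\top,\qquad \Gamma=\begin{pmatrix}\sqrt n\,\Lambda_>^{1/2}S_>^\top\\ Z_>\end{pmatrix}.$$

**Lemma C.1.** *Outside a negligible event, after any deletion of at most a fraction $2/L^2$ of the rows and of the columns,*
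$$X_\le^\top X_\le\succeq\tfrac n4I,\qquad S_\le^\top S_\le\succeq\tfrac M4I,\qquad\|\Gamma\|^2\le C\mu,\qquad\|\Gamma\|_F^2\le Ck\mu .$$

*Proof.* The last two bounds follow from (G), applied first to $S_>$ and then to $X_>$. Deletions preserve them.

Before deletion, $s_{\min}(X_\le)\ge0.8\sqrt n$. By (G), a fixed set of deleted rows has norm at most $0.2\sqrt n$ with probability at least $1-2e^{-cn}$. There are at most $e^{Cn/L}$ such sets. This proves the first bound, and the argument for $S$ is the same. ∎

### C.2 Regression from two unbiased copies

A *$\nu$-pair* consists of matrices $A=Z+E_1$ and $B=Z+E_2$, built without the labels, with the following properties. Conditionally on $X$, $S$ and all earlier choices, including the deletions, the entries of $E_1,E_2$ are independent, centered and bounded by $\Delta$. In each matrix, their variances sum to at most $M\nu$ in every row and $n\nu$ in every column. We also require $\Delta^2\le\nu\min(M,n)$.

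Let $E$ be either noise matrix, and let $U$ be a conditionally fixed matrix with columns $U_i$. Restricting to the range of $U$ and applying (B) gives, outside a negligible event,
$$\|UE\|^2\le CL^4\Big(M\nu\|U\|^2+\max_m\sum_i\operatorname{Var}(E_{im})\|U_i\|^2+\Delta^2\max_i\|U_i\|^2\Big).\tag{10}$$
In particular, $\|E\|^2\le CL^4\nu\max(M,n)$, and each row of $E$ has squared norm at most $CL^4M\nu$.

**Lemma C.2.** *Let $A,B$ be a $\nu$-pair, with deletions as in Lemma C.1. Let $k\le\min(M,n)/L$ satisfy $\mu\ge L^5(\nu\sqrt{Mn}+k\Delta^2)$. Put*
$$W=(B^\top A+\mu I)^{-1}B^\top=B^\top(AB^\top+\mu I)^{-1}.$$
*There is an event $\mathcal G$ with negligible complement on which $\|W\|\le2\|B\|/\mu$, and*
$$\mathbb E[\mathcal E(Wy)\mathbf 1_{\mathcal G}]\le Ck^{1-b}+\frac{Ck}{n}\Big(1+\frac{L^4\nu k^a}{M}\Big).$$

*Proof.* The event $\mathcal G$ consists of Lemma C.1 and the applications of (10) below. It is independent of $(\beta,\epsilon)$.

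Let $P$ project onto the range of $X_\le$. Splitting the error into its first $k$ modes and the rest, Lemma C.1 gives
$$n\,\mathcal E(v)\le C\big(\|P(Zv-X\beta)\|^2+\|\Gamma v\|^2+\|X_>\beta_>\|^2+n\|\beta_>\|^2\big).\tag{11}$$

Let $v_0=S_\le(S_\le^\top S_\le)^{-1}\Lambda_\le^{-1/2}\beta_\le$. Then $X\beta=Zv_0+g$, where $g=X_>\beta_>-Z_>v_0$. Also $\|v_0\|^2\le\frac4M\sum_{j\le k}j^a\beta_j^2$. On $\mathcal G$, the quantity $\mathsf A=\mu\|v_0\|^2+\|g\|^2$ and the last two terms of (11) thus have expectation at most $Cnk^{1-b}$.

Write $v_s=WX\beta$. It suffices to prove the following bounds, in expectation on $\mathcal G$:
$$\|Zv_s-X\beta\|^2+\|\Gamma v_s\|^2\le C\mathsf A,\qquad \|PZW\|_F^2+\|\Gamma W\|_F^2\le Ck(1+L^4\nu n/\mu).\tag{12}$$

*Case $n\ge M$.* Let $H=Z^\top Z+\mu I$ and $U=H^{-1/2}Z^\top$. Then $\|U\|\le1$ and $\|U\|_F^2\le k+\|Z_>\|_F^2/\mu\le Ck$. Apply (10) with this $U$, and then with $E_2^\top$ in its place:
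$$\|UE_c\|^2\le CL^4(M\nu+k\Delta^2)\le\frac\mu{64},\qquad\|E_2^\top E_1\|\le CL^4\nu\sqrt{Mn}\le\frac\mu4 .$$
Hence $B^\top A+\mu I=H^{1/2}(I+\Theta)H^{1/2}$ with $\|\Theta\|\le\frac12$.

We have $(B^\top A+\mu I)(v_s-v_0)=B^\top(g-E_1v_0)-\mu v_0$. Therefore
$$\|H^{1/2}(v_s-v_0)\|^2\le C\big(\mathsf A+\|E_2^\top g\|^2/\mu\big).$$
The conditional expectation of $\|E_2^\top g\|^2$ is at most $M\nu\|g\|^2\le\mu\|g\|^2$. Since $ZH^{-1/2}$ and $\Gamma H^{-1/2}$ have bounded norms, the first part of (12) follows.

For the second part, note that $\|PZH^{-1/2}\|_F^2+\|\Gamma H^{-1/2}\|_F^2\le Ck$. Combine this with $\|H^{1/2}W\|\le2+2\|E_2\|/\sqrt\mu$.

*Case $n<M$.* Let $H=ZZ^\top+\mu I$. The transposed form of (10) gives
$$\|H^{-1/2}ZE_c^\top\|\le\sqrt\mu/8,\qquad\|E_1E_2^\top\|\le\mu/4,\qquad\|\Gamma E_2^\top\|\le\mu .$$
Again $AB^\top+\mu I=H^{1/2}(I+\Theta)H^{1/2}$ with $\|\Theta\|\le\frac12$.

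For any $u$, put $\alpha=(AB^\top+\mu I)^{-1}u$. Then $\|H^{1/2}\alpha\|\le2\|H^{-1/2}u\|$, and
$$ZWu-u=-(E_1Z^\top+E_1E_2^\top+\mu I)\alpha,\qquad \Gamma Wu=(\Gamma Z^\top+\Gamma E_2^\top)\alpha .$$
Both vectors have norm at most $C\sqrt\mu\,\|H^{-1/2}u\|$. Taking $u=Zv_0+g$ proves the first part of (12).

The same bound gives $\|ZW\|\le C$, so $\|PZW\|_F^2\le Ck$. Finally,
$$\|\Gamma W\|_F^2\le C\big(\|\Gamma\|_F^2/\mu+\|\Gamma E_2^\top\|_F^2/\mu^2\big).$$
The conditional expectation of $\|\Gamma E_2^\top\|_F^2$ is at most $n\nu\|\Gamma\|_F^2\le Ck\mu^2$. This proves the second part. ∎

### C.3 From a subspace to two copies with low variance

Call a subspace $V$ of the current column coordinates *$K$-accurate* if
$$\dim V\le K,\qquad\|\Lambda^{1/2}S^\top(I-P_V)\|_F^2\le C_1Mh_K^2 .$$
Here $P_V$ projects onto $V$, and $C_1$ is a large constant.

**Lemma C.3.** *Let $V$ be $K$-accurate, with $\max\{K,\Delta K^{(a+1)/2}\}\le n_-/L^{13}$. Outside a negligible event, two fresh blocks produce a $\nu$-pair with $\nu=8L^7\Delta h_K$. At most $M/L^3$ columns and $n/L^2$ rows are deleted.*

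*Proof.* Write $h=h_K$ and $\theta=L^4h/\Delta$. The hypothesis gives $n_-h/\Delta\ge L^{13}K$. Condition on $S$ and on the earlier blocks, so that fresh rows are i.i.d. A bar denotes clipping to $[-L^2,L^2]$.

*Fitting a row.* For a fresh row $z$, let $\mathcal C_m$ be the interval of reals with the same $Q_0$ value as $z_m$. Solve the linear program
$$\text{minimize }\ \Phi(u)=\sum_m\operatorname{dist}(u_m,\mathcal C_m)\quad\text{over } u\in V,\ \|u\|_\infty\le L^2\sqrt M .$$
Accept the row if the minimum is at most $L^3Mh^2/\Delta$.

An interval of length $t$ contains a threshold of $Q_0$ with probability at most $t/\Delta$. Hence $\mathbb E\Phi(P_Vz)\le\mathbb E\|z-P_Vz\|^2/\Delta\le C_1Mh^2/\Delta$. The vector $P_Vz$ is feasible whenever $\|z\|_\infty\le L^2$. By Markov's inequality, a row is rejected with probability at most $C/L^3$. By Chernoff's bound, at most $n/L^2$ rows of a block are rejected.

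*Accepted rows are accurate.* Put $w_m(u)=\min\{1,|\bar z_m-\bar u_m|/\Delta\}$. The feasible set has an $h/2$-net in the maximum norm, of size at most $e^{CKL}$.

For a net point $u'$, let $I_m$ indicate that a threshold of $Q_0$ lies between $\bar z_m$ and $\bar u'_m$, at distance at least $h$ from $\bar u'_m$. Given $z$, these indicators are independent. If $\|u-u'\|_\infty\le h/2$, then
$$\mathbb EI_m\ge w_m(u)-\frac{3h}{2\Delta},\qquad\Phi(u)\ge\frac h2\sum_mI_m .$$
Outside a negligible event, $\sum_mI_m\ge\frac12\sum_m\mathbb EI_m-CKL^2$ at every net point. So the minimizer $u$ of an accepted row satisfies
$$\sum_mw_m(u)\le\frac{4\Phi(u)}h+\frac{3Mh}{2\Delta}+CKL^2\le\frac{M\theta}2 .$$
Set $w_m=0$ for rejected rows. Then $\sum_m\mathbb Ew_m\le M\theta$.

*Selecting columns.* For each column $m$, count the accepted rows of the first block with $Q_1(z_m)\ne Q_1(\bar u_m)$. This count is binomial with mean $n\,\mathbb Ew_m$. Keep the column if the count is at most $2nL^3\theta$.

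Since $n\theta\ge L^2$, Chernoff's bound shows that every column with $\mathbb Ew_m\le L^3\theta$ is kept. So at most $M/L^3$ columns are deleted. It also shows that every kept column has $\mathbb Ew_m\le4L^3\theta$. A further application gives $\sum_iw_{im}\le8nL^3\theta$ in the second block.

*Replaying the roundings.* On the accepted rows and kept columns of the second block, set entrywise
$$A=\bar u+Q_1(z)-Q_1(\bar u),\qquad B=\bar u+Q_2(z)-Q_2(\bar u).$$
Neither the fits nor the deletions have used this block's $U_1,U_2$.

An interval of length $t$ inside $[-L^2,L^2]$ contains $\lfloor t/\Delta\rfloor$ or $\lceil t/\Delta\rceil$ thresholds of $Q_c$, with mean $t/\Delta$. The errors are therefore independent, centered and bounded by $\Delta$, with variances at most $\Delta^2w_{im}$. The row and column bounds above give $\nu=8L^3\theta\Delta^2=8L^7\Delta h$. The requirement $\Delta^2\le\nu\min(M,n)$ follows from $n_-h\ge\Delta$. ∎

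### C.4 Doubling the rank

Let $\bar\kappa=\min(\kappa,n_-)$, and let $K_*$ be the largest power of two not exceeding $\bar\kappa/L^{16}$. By (2), every $K\le K_*$ meets the size conditions of Lemma C.3. By (G), the subspace $\{0\}$ is $1$-accurate.

Given a $K$-accurate subspace with $K<K_*$, apply Lemma C.3. Let $V'$ be the span of the top $2K$ right singular vectors of $A$. We use Lemma C.1 at level $2K$, and write $Z_\le=Z-Z_>$. By (10),
$$\|E_1\|^2\le CL^{11}\Delta h_K\max(M,n)\le Mn(2K)^{-a}=\mu .$$
Since $Z_\le$ has rank at most $2K$,
$$\|Z_\le(I-P_{V'})\|\le\|A(I-P_{V'})\|+\|A-Z_\le\|\le2\|Z_>+E_1\|\le C\sqrt\mu .$$
The squared Frobenius norm of this matrix is therefore at most $CK\mu$. Using $X_\le^\top X_\le\succeq nI/4$ and the bound on $\|\Gamma\|_F$, we get
$$\|\Lambda^{1/2}S^\top(I-P_{V'})\|_F^2\le CK\mu/n\le CMh_{2K}^2 .$$
This constant does not depend on $C_1$, so $V'$ is $2K$-accurate.

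Iterate up to $K_*$, and apply Lemma C.3 once more. There are at most $2L$ stages, so the blocks suffice and at most $2M/L^2$ columns are deleted. The result is a $\nu$-pair with
$$\nu\le n_-K_*^{-a}\le L^C\bar\nu,\qquad\bar\nu=n_-\bar\kappa^{-a}.$$

We have $k_*\le\min\{k_{\rm lab}(\bar\nu),k_{\rm cov}(\bar\nu)\}$. This holds by definition if $\bar\kappa=\kappa$. Otherwise it follows from (5), because $k_*\le\min(n_-,n_+^{1/b})$.

Take $k=\lfloor k_*/L^C\rfloor$ with $C$ large. The bound by $k_{\rm cov}(\bar\nu)$ and (6) give the hypothesis on $\mu$ in Lemma C.2. The bounds by $N^{1/b}$ and $k_{\rm lab}(\bar\nu)$ make its conclusion at most $Ck^{1-b}$.

Output $Wy$, with zero weights on the deleted columns. If $W$ is undefined or $\|W\|>e^{CL}$, output zero instead. The risk then has second moment at most $e^{CL}$, so the exceptional events contribute negligibly. ∎

## D Proofs of Theorem 1 and the corollaries

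**Proof of Theorem 1.** The upper bound is Theorem 3.

For the lower bound, condition on the thresholds. Each channel is then deterministic, and $\varphi_{im}$ vanishes except within $h$ of a threshold. Thus $\eta(h)\le4\cdot2^ph$.

Apply Theorem 2 with $k_0=\lceil L^C\kappa\rceil$ and $\eta_0=4\cdot2^pL^2h_{k_0}$. By (2), its hypotheses hold for large $C$, and $\nu\ge L^{-C'}\nu_p$. The risk is therefore at least
$$L^{-C}\max\{\kappa,\min(k_{\rm lab}(\nu_p),k_{\rm cov}(\nu_p))\}^{1-b}.$$
If the inner minimum is at least $\kappa$, this bound and Lemma B.2 give (1). Otherwise (5) shows that the inner minimum is $k_{\rm lab}(\nu_p)$ and is at least $N^{1/b}$. In that case Lemma B.2 alone suffices. ∎

**Proof of Corollary 4.** Put
$$k=\min\big\{f^{1/(b+1)},\ (2^pf)^{2/(a+2b+1)},\ (4^pf)^{1/(a+1)}\big\}.$$
We first show that $MN\le f$ implies $k_*\le k$. Clearly $k_*^{b+1}\le MN$, and (6) gives the third bound.

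For the second bound there are two cases. If $k_*\le\kappa$, then $k_*^{(a+1)/2}\le2^pM$ and $k_*^b\le N$. If $k_*>\kappa$, then (5) gives
$$k_*^{a+b}\le n_+\kappa^a=2^pMN\kappa^{(a-1)/2}\le2^pf\,k_*^{(a-1)/2}.$$
In both cases $k_*^{b+(a+1)/2}\le2^pf$.

Conversely, take $M=\max\{k,2^{-p}k^{(a+1)/2}\}$ and $N=\max\{M,k^b\}$. Then $MN\le f$ and $\kappa\ge k$, so (5) gives $k_*\ge k$. Rounding $M$ and $N$ down costs only a constant factor. ∎

**Proof of Corollary 5.** Let $t$ be the distance from $z$ to the grid, and consider inputs within $h$ of $z$.

If $t>2h$, these inputs lie in one cell. Outside the range of the grid the output is constant. Inside it, the two output probabilities are at least $ct$ and vary by at most $Ch$, so $d_H^2\le Ch^2/t$.

For every $t$, the output laws differ by at most $Ch$ in total variation, so $d_H^2\le Ch$. Squared Hellinger distance is subadditive over independent copies. Hence
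$$\varphi(z)\le\frac{Ch^2}{t+h},\qquad\eta(h)\le Ch^2\log(2+1/h).$$

Apply Theorem 2 with $L=\log(4f)$, $k_0=\lceil L^Cn_-^{1/a}\rceil$ and $\eta_0=L^6h_{k_0}^2$, so that $\nu=L^{-6}$. Since $n_-\le\sqrt f$, both $k_0$ and $k_{\rm cov}(\nu)$ are at most $L^Cf^{1/(2a)}$. ∎
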